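\documentclass{article}
\usepackage[a4paper,margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Lemma}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A Square Law For Subset Multivariate Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collective anomalies in $p$ data streams are often found by maximising a likelihood ratio over time windows and subsets of streams, with a penalty on the size of the subset. Suitable penalties, such as that of MVCAPA, attain the optimal sparse detection boundary. We ask which subset and which window are then reported. We first show that, for any penalty and up to subpolynomial factors, the relative location error is the number of reported streams divided by the square of the number of correctly reported ones. We then show that every penalty attaining the detection boundary reports at least $k^{2-o(1)}$ streams when $k\le\sqrt p$ are strongly affected, and has a location error $k^{1-o(1)}$ times larger than necessary. For MVCAPA we find the reported size with its exact constant. We also determine the whole trade-off between power and accuracy. Finally, taking square roots of the saving and the penalty leaves the test unchanged and removes both losses.
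\end{abstract}

\section{Introduction}

This article concerns what a multivariate anomaly detector reports once it has detected something. A collective anomaly is a window of time during which some of $p$ data streams, or components, depart from their typical mean. An analyst wants to know whether one occurred, when it occurred, and which components took part. In the analysis of copy number variation \cite{JCL}, the last two questions ask for a region of the genome and for its carriers.

MVCAPA, introduced by Fisch, Eckley and Fearnhead \cite{FEF}, answers all three with one maximisation. It adds up the savings in cost over a subset of components and subtracts a penalty that depends on the size of the subset. Related criteria are used in \cite{Tickle,Tveten}. A distinctive feature of \cite{FEF} is a penalty calibrated so finely, at every subset size, that the test attains the sparse detection boundary of \cite{Ingster,DJ04}. The consistency theorem in that paper uses a different, larger penalty and makes no claim about the subset. We therefore ask what a penalty with optimal power actually fits, and whether any penalty can serve all three purposes.

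Earlier theory divides into work on detection, on location, and on selection. Detection limits for aligned signals and changepoints are given in \cite{JCL,CW,EH,LGS}. Upper bounds on the location error appear in \cite{FEF,PCV,MGT}. For sparse signals of a given strength per component, these bounds do not improve polynomially with the number of affected components. Recently, Reale, Price and Robertson \cite{RPR} found the minimax exponent for locating a sparse change in mean, which does improve. They attain it by scanning centred norms of soft-thresholded contrasts, and show that rotation-invariant rules fall short. These results do not determine the accuracy of a penalised subset search, which is not rotation invariant and is designed to exploit sparsity. In model selection, it is known that penalties close to the size of the noise overfit \cite{ABDJ,BM}, and that consistent selection conflicts with optimal estimation \cite{Yang}. We know of no earlier result on the conflict with optimal detection.

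We make three main contributions. The first is a formula for the location error, with matching upper and lower bounds, that holds for every penalty. The second is a square law: every penalty with optimal power reports at least about the square of the number of affected components it finds, and locates the anomaly no better than if it had made no selection at all. The third is the exact trade-off between the two aims, which is a family of detection boundaries running from that of the maximum test to the optimal one. We also give a repair. Its location exponent is the one in \cite{RPR}, and we do not claim that exponent as new.

Section \ref{sec:model} introduces the model and determines the power of a general penalty. Section \ref{sec:accuracy} contains the three main results. The repair is given in Section \ref{sec:root}, and multiple anomalies are treated in Section \ref{sec:multiple}. The proofs are collected in the supplementary material.

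\section{Model and Penalties for a Single Collective Anomaly}\label{sec:model}

\subsection{Penalised Savings}

A window is a non-empty interval of $\{1,\dots,n\}$. We observe
\begin{equation}\label{eq:model}
\mathbf{x}_t=L^{-1/2}\,\theta\,\mathbb{I}\{t\in W_0\}+\mathbf{z}_t,\qquad \mathbf{z}_t\stackrel{i.i.d.}{\sim}N(0,I_p),\qquad 1\le t\le n,
\end{equation}
where $W_0=(s,e]$ has length $L$. The vector $\theta$ vanishes outside a set $J$ of $k$ components, and has entries $\pm\mu$ on $J$. For fixed $0<\kappa<1$ and $r>0$ we take
\[
p^\kappa/2\le k\le 2p^\kappa,\qquad \mu^2=2r\log p,\qquad p\to\infty .
\]
This is the sparse parametrisation of \cite{FEF}, with $\kappa=1-\xi$. We assume that $\log n=O(\log p)$ and that $e+L\le n$.

For a window $W$, put
\[
Y(W)=|W|^{-1/2}\sum_{t\in W}\mathbf{x}_t=\rho(W)\theta+Z(W),\qquad \rho(W)=\frac{|W\cap W_0|}{\sqrt{|W|L}},
\]
where $Z(W)\sim N(0,I_p)$. The saving of component $i$ is $Y_i(W)^2$. For $y\in\mathbb{R}^p$, let $I_m(y)$ index the $m$ largest $|y_i|$, and let $T_m(y)=\sum_{i\in I_m(y)}y_i^2$. A penalty is any deterministic function $P:\{1,\dots,p\}\to(0,\infty)$. It may depend on $n$ and $p$, and need not be monotone or concave. The fit is
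\begin{equation}\label{eq:fit}
(\hat W,\hat m)\in\arg\max_{W,m}\left[T_m(Y(W))-P(m)\right],\qquad \hat J=I_{\hat m}(Y(\hat W)).
\end{equation}
A window $W$ is \emph{flagged} if $T_m(Y(W))>P(m)$ for some $m$. We measure its location error by $\delta(W)=1-\rho(W)^2$. This is equivalent to the relative error in its end points, since
\begin{equation}\label{eq:delta}
\tfrac13\min\left(1,|W\triangle W_0|/L\right)\le\delta(W)\le\min\left(1,|W\triangle W_0|/L\right).
\end{equation}
We write $a\lessapprox b$ if $\PP(a\le p^\epsilon b)\to1$ for every $\epsilon>0$, and $a\approx b$ if also $b\lessapprox a$.

\subsection{Classes of Penalties}

For $1\le\gamma\le2$, define
\begin{equation}\label{eq:boundary}
r_\gamma(\kappa)=\begin{cases}(1-\sqrt\kappa)^2 & \text{if }\kappa\le\gamma^{-2},\\ (\gamma-1)(\gamma^{-1}-\kappa)_+ & \text{if }\kappa>\gamma^{-2}.\end{cases}
\end{equation}
The curve $r_2$ is the optimal detection boundary, and $r_1$ is the boundary of the test that uses only the largest saving \cite{Ingster,DJ04}.

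We call a penalty \emph{calibrated} if, when $\theta=0$, the probability that one given window is flagged tends to 0. Any penalty whose false positive probability vanishes has this property. We call a calibrated penalty \emph{optimal} if it flags $W_0$ with probability tending to 1 whenever $r>r_2(\kappa)$.

Let $f$ be the $\chi^2_1$ density, define $a_m$ by $\PP(\chi_1^2>a_m)=m/p$, and put $G(m)=m+2pa_mf(a_m)$. This is approximately the null mean of $T_m$. The three penalty regimes of \cite{FEF} are
\[
P_1(m)=p+2\sqrt{p\psi}+2\psi,\qquad P_2(m)=2(1+\epsilon_0)\psi+2m\log p,\qquad P_3(m)=G(m)+2\sqrt{G(m)\psi'}+2\psi',
\]
where $\psi'=\psi+\log p$ and $\epsilon_0>0$ is fixed. MVCAPA uses the \emph{composite penalty} $\min(P_1,P_2,P_3)$. By Propositions 1--3 of \cite{FEF}, when $\theta=0$ it flags some window with probability at most $Cn^2e^{-\psi}$, for a constant $C$. We assume that $\psi-2\log n\to\infty$ and $\psi=O(\log p)$, which covers the choice made in their power result. We will also use the following variant of regime 3:
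\[
P_*(m)=\left(\sqrt{G(m)}+3\sqrt{\log(np)}\right)^2 .
\]

\subsection{Power of a General Penalty}

The behaviour of (\ref{eq:fit}) is governed by two functions of the subset size. The first is the \emph{excess} of the penalty,
\[
g(m)=\max\{P(m)-G(m),\sqrt m\}.
\]
The second approximates the number of affected components among the $m$ largest savings. For $m=p^x$, it is
\[
D(m)=p^{d(x)},\qquad d(x)=\min\{x,c(x)\},\qquad c(x)=\kappa-\left(\sqrt{1-x}-\sqrt r\right)_+^2 .
\]

\begin{Proposition}\label{prop:power}
Let $P$ be calibrated and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $D(m)\ge p^\epsilon g(m)$ for some sequence $m=m_p$, then, with probability tending to 1, $W_0$ is flagged and $\hat m>m/4$.
\item[(b)] If $D(m)\le p^{-\epsilon}g(m)$ for all $m$, then the probability that $W_0$ is flagged tends to 0. If also $P\ge P_*$, then so does the probability that any window is flagged.
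\end{enumerate}
\end{Proposition}

Each point of the linear part of the boundary $r_2$ can only be reached through subsets of one particular order of size. An optimal penalty must therefore be tight at all orders.

\begin{Proposition}\label{prop:tight}
A calibrated penalty is optimal if and only if, for every $x\in[0,1]$, there is a sequence $m=p^{x+o(1)}$ with $g(m)\lessapprox\sqrt m$. In particular, the composite penalty and $P_*$ are optimal.
\end{Proposition}

\section{Accuracy of the Fitted Subset and Window}\label{sec:accuracy}

\subsection{Location Error under Any Penalty}

Our first theorem shows that the quality of the fitted subset determines that of the fitted window. It makes no assumption on the penalty.

\begin{Thm}\label{thm:location}
For every penalty and every $(\kappa,r)$,
\[
\delta(\hat W)+\frac1L\;\approx\;\min\left\{1,\frac{|\hat J|}{|\hat J\cap J|^2}\right\}+\frac1L .
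\]
The same holds if $T_m-P(m)$ is replaced in (\ref{eq:fit}) by any deterministic function of $m$ and $T_m$ that is strictly increasing in $T_m$.
\end{Thm}

The term $1/L$ reflects the discreteness of time. The ratio has the form of the inverse squared separation in the analysis of sparse classifiers by Donoho and Jin \cite{DJ09}. There the features are selected on separate training data. Here the subset is chosen afresh for each window, from the data that also locate the anomaly. This is the main difficulty in proving the lower bound.

\subsection{Optimal Penalties}

\begin{Thm}\label{thm:square}
Let $P$ be any optimal penalty and let $r>r_2(\kappa)$.
\begin{enumerate}
\item[(a)] We have $|\hat J|\gtrapprox\min\{p,|\hat J\cap J|^2\}$. If $r\ge1-2\kappa$, then $|\hat J|\gtrapprox\min\{p,k^2\}$. For the composite penalty, both statements hold with $\approx$.
\item[(b)] We have $\delta(\hat W)+1/L\approx\min\{1,p/k^2\}+1/L$.
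\end{enumerate}
\end{Thm}

The error in (b) does not depend on $r$. By Theorem \ref{thm:location}, it is also the error of regime 1, which always reports all $p$ components. For a sparse anomaly, $\kappa\le1/2$, whose length is at least a power of $p$, the fitted window is wrong by $Lp^{-o(1)}$ observations or more. We will see that $Lp^{o(1)}/k$ is attainable when $r\ge1-\kappa$.

Informally, the cause is the following. The $k$ affected components push every other component down by $k$ ranks. The saving of rank $m\gg k$ is then about $a_{m-k}$, which exceeds $a_m$ by about $2k/m$. An optimal penalty charges only about $a_m+m^{-1/2}$ for it. Unaffected components are therefore added until $m$ is about $k^2$. For MVCAPA this calculation can be made exact.

\begin{Proposition}\label{prop:constant}
For the composite penalty, $\kappa<1/2$ and $r>1-2\kappa$,
\[
|\hat J|=(1+o_{\PP}(1))\,\frac{2k^2}{(1-2\kappa)(\psi+\log p)\log p}.
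\]
\end{Proposition}

Even the constant is free of $r$, so a stronger anomaly does not yield a smaller subset. The logarithmic denominator does suggest that, for sparse anomalies, the inflation is only visible when $p$ is large.

\subsection{Trading Power for Accuracy}

A larger penalty reduces the inflation at the expense of power. The curves (\ref{eq:boundary}) give the exact terms of this exchange.

\begin{Thm}\label{thm:tradeoff}
\begin{enumerate}
\item[(a)] Let $1\le\gamma<2$, let $r_0\ge1$, and let $P$ be calibrated. Suppose that, for every $\kappa\in(0,1)$, some sequence of anomalies with parameters $(\kappa,r_0)$ satisfies either $|\hat J|\lessapprox k^\gamma$, or $L\ge p$ and $\delta(\hat W)\lessapprox k^{\gamma-2}$. Then the probability that $W_0$ is flagged tends to 0 for all $(\kappa,r)$ with $r<r_\gamma(\kappa)$.
\item[(b)] Let $P(m)=P_*(m)+m^{1/\gamma}$ if $1<\gamma\le2$, and $P=P_2$ if $\gamma=1$. With probability tending to 1, no window is flagged when $\theta=0$, and $W_0$ is flagged when $r>r_\gamma(\kappa)$. For $r\ge1$,
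\[
|\hat J|\approx\min\{p,k^\gamma\},\qquad \delta(\hat W)+\frac1L\approx\frac{\min\{p,k^\gamma\}}{k^2}+\frac1L .
\]
\end{enumerate}
\end{Thm}

Note that $r_\gamma\to r_1$ as $\gamma\downarrow1$. So a calibrated penalty that has power at even one point below the boundary of the maximum test loses a power of $p$, in both subset size and location, on some strong anomalies.

\section{Incorporating Square Roots}\label{sec:root}

No penalty avoids the trade-off, so a remedy has to alter the criterion. Consider the \emph{root fit}
\begin{equation}\label{eq:root}
(\hat W,\hat m)\in\arg\max_{W,m}\left[\sqrt{T_m(Y(W))}-\sqrt{P(m)}\right],\qquad \hat J=I_{\hat m}(Y(\hat W)).
\end{equation}
This criterion is positive exactly when that in (\ref{eq:fit}) is. It therefore flags the same windows, with the same false positive rate and power, and it takes the same sorting to compute. Subset sizes are now compared on a common noise scale. The same principle underlies higher criticism thresholding \cite{DJ09} and the scan of \cite{RPR}. Write $\beta=1-\kappa$ and
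\[
\eta=\eta(\kappa,r)=\begin{cases}2\kappa-1+2r & \text{if } r\le\beta/3,\\ \kappa-(\beta-r)^2/(4r) & \text{if }\beta/3<r<\beta,\\ \kappa & \text{if } r\ge\beta.\end{cases}
\]
This is positive exactly when $r>r_2(\kappa)$.

\begin{Thm}\label{thm:root}
Let $P$ be any optimal penalty and let $r>r_2(\kappa)$. Then the root fit satisfies $\delta(\hat W)\lessapprox p^{-\eta}$. If $P$ is the composite penalty or $P_*$, and $r>1-\kappa$, then also $|\hat J\triangle J|/k\to0$ in probability.
\end{Thm}

The line $r=1-\kappa$ is the boundary for recovering the subset in this sense \cite{GJWY}. The exponent $\eta$ is that of \cite[Theorem 2.3]{RPR} for a change in mean. For completeness, we check that it cannot be improved in the present model either.

\begin{Proposition}\label{prop:minimax}
Let $\eta>0$, $\epsilon>0$, $L\ge p^{\eta+\epsilon}$ and $n\ge3L$. For every estimator $\hat W$, there is an anomaly of length $L$ with parameters $(\kappa,r)$ for which $\PP\{\delta(\hat W)\ge p^{-\eta-\epsilon}/2\}\ge1/2-o(1)$.
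\end{Proposition}

For sparse anomalies, every optimal penalty thus gives location exponent 0 when used in (\ref{eq:fit}), and the best possible exponent when used in (\ref{eq:root}).

\section{Extension to Multiple Anomalies}\label{sec:multiple}

For multiple anomalies, MVCAPA maximises the sum of the penalised savings of disjoint windows by dynamic programming. In each fitted window, the subset size still maximises $T_m-P(m)$. The square law therefore persists, and it requires neither equal nor bounded means.

\begin{Proposition}\label{prop:any}
Let $P$ be optimal, let $0<\kappa<1$ and $\epsilon>0$, and let the means $\EE\mathbf{x}_t$ be arbitrary. With probability tending to 1, the following holds for every window $W$ in which at least $p^\kappa$ components have $|\EE Y_i(W)|\ge\sqrt{2\log p}$: any maximiser of $T_m(Y(W))-P(m)$ is at least $p^{-\epsilon}\min\{p,p^{2\kappa}\}$.
\end{Proposition}

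The root fit can use the same recursion. Put $F(y)=\max_m[\sqrt{T_m(y)}-\sqrt{P_*(m)}]$, and maximise $\sum_jF(Y(W_j))^2$ over collections of disjoint flagged windows of length at most $M$. This takes $O(nMp\log p)$ operations.

\begin{Proposition}\label{prop:multiple}
Let the data contain any number $K$ of anomalies of the form (\ref{eq:model}), with lengths at most $M$ and gaps at least $2M$. Let their parameters $(\kappa_j,r_j)$ come from a fixed finite set, with $\kappa_j<1/2$ and $r_j>r_2(\kappa_j)$. Then, for every $\epsilon>0$ and with probability tending to 1, exactly $K$ windows are fitted, and for all $j$ the $j$th has error $\delta\le p^{\epsilon-\eta(\kappa_j,r_j)}$ relative to the $j$th anomaly.
\end{Proposition}

Our guarantees for the root fit assume a common magnitude of change within each anomaly. We do not claim that the pruning rule of \cite{FEF} extends to it, and we have not treated lags or point anomalies.

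\begin{thebibliography}{99}
\bibitem{ABDJ} F. Abramovich, Y. Benjamini, D. Donoho and I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.}, 34, 2006.
\bibitem{BM} L. Birg\'e and P. Massart. Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields}, 138, 2007.
\bibitem{CW} H. P. Chan and G. Walther. Optimal detection of multi-sample aligned sparse signals. \emph{Ann. Statist.}, 43, 2015.
\bibitem{DJ04} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32, 2004.
\bibitem{DJ09} D. Donoho and J. Jin. Feature selection by higher criticism thresholding achieves the optimal phase diagram. \emph{Phil. Trans. R. Soc. A}, 367, 2009.
\bibitem{EH} F. Enikeeva and Z. Harchaoui. High-dimensional change-point detection under sparse alternatives. \emph{Ann. Statist.}, 47, 2019.
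\bibitem{FEF} A. Fisch, I. Eckley and P. Fearnhead. Subset multivariate collective and point anomaly detection. arXiv:1909.01691, version of September 2019.
\bibitem{GJWY} C. Genovese, J. Jin, L. Wasserman and Z. Yao. A comparison of the lasso and marginal regression. \emph{J. Mach. Learn. Res.}, 13, 2012.
\bibitem{Ingster} Y. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, 6, 1997.
\bibitem{JCL} X. J. Jeng, T. T. Cai and H. Li. Simultaneous discovery of rare and common segment variants. \emph{Biometrika}, 100, 2013.
\bibitem{LGS} H. Liu, C. Gao and R. Samworth. Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.}, 49, 2021.
\bibitem{MGT} P. A. J. Moen, I. K. Glad and M. Tveten. Efficient sparsity adaptive changepoint estimation. \emph{Electron. J. Stat.}, 18, 2024.
\bibitem{PCV} E. Pilliat, A. Carpentier and N. Verzelen. Optimal multiple change-point detection for high-dimensional data. \emph{Electron. J. Stat.}, 17, 2023.
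\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.
\bibitem{RPR} M. Reale, C. Price and B. Robertson. Sharp sparsity transitions for dating common mean breaks in panels. arXiv:2612.49789.
\bibitem{Tickle} S. Tickle, I. Eckley and P. Fearnhead. A computationally efficient, high-dimensional multiple changepoint procedure with application to global terrorism incidence. \emph{J. R. Stat. Soc. A}, 184, 2021.
\bibitem{Tveten} M. Tveten, I. Eckley and P. Fearnhead. Scalable change-point and anomaly detection in cross-correlated data with an application to condition monitoring. \emph{Ann. Appl. Stat.}, 16, 2022.
\bibitem{Yang} Y. Yang. Can the strengths of AIC and BIC be shared? \emph{Biometrika}, 92, 2005.
\end{thebibliography}

\newpage
\section{Supplementary Material}

\subsection{Proofs for Theorems and Propositions}

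\subsubsection{Notation and Preliminary Lemmata}

By changing the signs of components, we may assume that $\theta_i=\mu$ on $J$. Constants $C$ may vary from line to line. On the events below, $a\lessapprox b$ means $a\le p^{o(1)}b$, where the $o(1)$ is deterministic and uniform in windows and subset sizes. An event is \emph{overwhelming} if the constants defining it can be chosen to make its probability of failure smaller than any prescribed power of $1/p$.

To verify (\ref{eq:delta}), put $\alpha=|W_0\setminus W|/L$ and $\alpha'=|W\setminus W_0|/L$. Then $\rho(W)^2=(1-\alpha)^2/(1-\alpha+\alpha')$, which lies between $1-\alpha-\alpha'$ and $\min\{1-\alpha,1/(1+\alpha')\}$.

Let $q_\vartheta(u)=\PP(|N(\vartheta,1)|>u)$. For $0\le\rho\le1$ and real $0<m\le p$, put
\begin{gather*}
b_m=\sqrt{a_m},\qquad A(u)=pq_0(u),\qquad B_\rho(u)=k\{q_{\rho\mu}(u)-q_0(u)\},\\
\Gamma_\rho(m)=\int_0^\infty 2u\;\mathrm{Leb}\big([A(u),A(u)+B_\rho(u)]\cap[0,m]\big)\,du .
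\end{gather*}
For $y=\rho\theta+Z$ with $Z\sim N(0,I_p)$, let $N(u)$ count the $i$ with $|y_i|>u$. Write $N=N^0+N^++N^-$, where the three terms count those with $i\notin J$, with $i\in J$ and $y_i>u$, and with $i\in J$ and $y_i<-u$. Bars denote expectations, so that $\bar N=A+B_\rho$. Then
\begin{equation}\label{eq:layer}
T_m(y)=\int_0^\infty2u\min\{m,N(u)\}\,du,\qquad G(m)+\Gamma_\rho(m)=\int_0^\infty2u\min\{m,\bar N(u)\}\,du,
\end{equation}
where we used $G(m)=p\,\EE[\chi_1^2\,\mathbb{I}\{\chi_1^2>a_m\}]$.

We use the following standard facts. The hazard rate of $\chi^2_1$ decreases to $1/2$, so that $ma_m\le G(m)\le m(a_m+2)$. Uniformly in $1/4\le m\le p$, we have $a_m=2\log(p/m)+o(\log p)$. Uniformly in $\rho$ and in bounded $z\le1$,
\begin{equation}\label{eq:tail}
k\,q_{\rho\mu}\left(\sqrt{2(1-z)\log p}\right)=p^{c_\rho(z)+o(1)},\qquad c_\rho(z)=\kappa-\left(\sqrt{1-z}-\rho\sqrt r\right)_+^2 .
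\end{equation}
The function $c=c_1$ is non-decreasing and concave. Maximising over $\sqrt{1-x}\in[0,1]$ gives
\begin{equation}\label{eq:legendre}
\max_{0\le x\le1}\left[c(x)-\frac x\gamma\right]=\begin{cases}\kappa-1/\gamma+r/(\gamma-1) & \text{if }\sqrt r\le1-1/\gamma,\\ \kappa-(1-\sqrt r)_+^2 & \text{otherwise,}\end{cases}
\end{equation}
which has the sign of $r-r_\gamma(\kappa)$. In the first case, the unique maximiser has $\sqrt{1-x}=\gamma\sqrt r/(\gamma-1)$.

\begin{Lemma}\label{lem:gain}
\begin{enumerate}
\item[(a)] $\Gamma_\rho(m)$ is non-decreasing in $\rho$ and in $m$, and $\Gamma_1(m)\lessapprox D(m)$.
\item[(b)] $\Gamma_1(m)-\Gamma_1(m/4)\gtrapprox D(m)$ for $1\le m\le p$.
\item[(c)] If $\Gamma_\rho(m)\le\sqrt m$ and $p$ is large, then $\PP\{T_m(\rho\theta+Z)\ge P_*(m)\}\le(np)^{-3}$.
\end{enumerate}
\end{Lemma}

Put $\tau=1/\log p$ and $H_m(y)=|I_m(y)\cap J|$. Let $\mathcal Y$ consist of the vectors $\rho\theta+Z(W)$, where $W$ is a window and $\rho$ equals $0$, $1-\tau$, or $\rho(W')$ for some window $W'$. The size of $\mathcal Y$ is polynomial in $p$.

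\begin{Lemma}\label{lem:event}
There is an overwhelming event $E$ on which the following hold for all $y=\rho\theta+Z(W)\in\mathcal Y$ and all $m$.
\begin{enumerate}
\item[(a)] $\|y\|_\infty\le C\sqrt{\log p}$, and $|N(u)-\bar N(u)|\le C(\sqrt{\bar N(u)\log p}+\log p)$ for all $u\ge0$. The same bound holds for $N^0$, $N^+$ and $N^-$.
\item[(b)] $|T_m(y)-G(m)-\Gamma_\rho(m)|\lessapprox\sqrt m$, and $m/2\le T_m(y)\lessapprox m$.
\item[(c)] $|T_m(y)-T_m(\rho\theta+Z(W_0))|\lessapprox\sqrt{m\delta(W)}$.
\item[(d)] $H_m(y)\lessapprox1+D(m)$. If $\rho\ge1-\tau$ and $D(m)\ge p^\epsilon$ for a fixed $\epsilon>0$, then $H_m(y)\approx D(m)\approx\sum_{i\in I_m(y)}\theta_iy_i$.
\end{enumerate}
\end{Lemma}

Let $y=\rho\theta+Z(W)$ and $y'=\rho'\theta+Z(W)$ belong to $\mathcal Y$. Summing the squares of $y'$ over $I_m(y)$ gives
\begin{equation}\label{eq:convex}
T_m(y')\ge T_m(y)+2(\rho'-\rho)\sum_{i\in I_m(y)}\theta_iy_i .
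\end{equation}
Applying this in both directions shows that, on $E$,
\begin{equation}\label{eq:slope}
|T_m(y')-T_m(y)|\lessapprox|\rho'-\rho|\,(1+D(m)).
\end{equation}
If $P$ is calibrated, then for large $p$ the event $E$ intersects the event that $T_m(Z(W_0))\le P(m)$ for all $m$. Lemma \ref{lem:event}(b) then gives the deterministic bound
\begin{equation}\label{eq:calibrated}
P(m)\ge G(m)-p^{o(1)}\sqrt m\qquad\text{for all }m.
\end{equation}

\subsubsection{Proof of Proposition \ref{prop:power}}

\textbf{Part (a).} Work on $E$. By Lemmata \ref{lem:gain}(a) and \ref{lem:event}(b) and by (\ref{eq:calibrated}), for all $W$ and $m'\le m/4$,
\begin{equation}\label{eq:compare}
T_{m'}(Y(W))-P(m')\le\Gamma_1(m/4)+p^{o(1)}\sqrt m,\qquad T_m(Y(W_0))-P(m)\ge\Gamma_1(m)-p^{o(1)}g(m).
\end{equation}
By Lemma \ref{lem:gain}(b), the second bound is positive and exceeds the first when $p$ is large.

\textbf{Part (b).} We may take $\epsilon<1/2$. Let $\mathcal M=\{m:g(m)\le p^{\epsilon/2}\sqrt m\}$. If $m\notin\mathcal M$, then $P(m)=G(m)+g(m)$, while on $E$
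\[
T_m(Y(W))-G(m)\lessapprox D(m)+\sqrt m\le2p^{-\epsilon/2}g(m).
\]
Such sizes flag no window. If $m\in\mathcal M$, then $D(m)\le p^{-\epsilon/2}\sqrt m$. When $P\ge P_*$, Lemma \ref{lem:gain}(a,c) and a Bonferroni correction finish the proof.

For general $P$, write $Z=Z(W_0)$. We claim that, with probability tending to 1,
\begin{equation}\label{eq:smallgain}
T_m(\theta+Z)\le T_m(Z)+p^{-\epsilon/4+o(1)}\sqrt m\qquad\text{for all }m\in\mathcal M.
\end{equation}
For $m\ge p^{\epsilon/2}$ this follows from (\ref{eq:slope}). Let $m_1=p^{x_1}$ be the largest remaining element of $\mathcal M$, if there is one. Then $d(x_1)\le-\epsilon/4$, and so $c(x_1)\le-\epsilon/4$. On $E$, more than $m_1$ unaffected components exceed the level $b_{m_1\log^2p}$ in absolute value. By (\ref{eq:tail}), the expected number of affected components that do so tends to 0. Hence $I_{m_1}(\theta+Z)$ misses $J$ with probability tending to 1, which proves the claim.

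We now obtain a larger gain from an undetectable perturbation of the null distribution. Put $\lambda=p^{-1/2-\epsilon/8}$ and $U_i=q_0(|Z_i|)$. Define $\tilde U_i\le U_i$ and $\tilde Z_i\ge|Z_i|$ by
\[
U_i=(1-\lambda)\tilde U_i+\lambda\tilde U_i^{1/2},\qquad q_0(\tilde Z_i)=\tilde U_i .
\]
The density of $\tilde U_i$ at $u$ differs from 1 by at most $\lambda/\sqrt u$. Its squared Hellinger distance from the uniform density is therefore at most
\[
\int_0^1\min(\lambda/\sqrt u,\lambda^2/u)\,du=O(\lambda^2\log p)=o(1/p).
\]
So the total variation distance between the laws of $\tilde Z$ and $(|Z_i|)_i$ tends to 0. By calibration, $T_m(\tilde Z)\le P(m)$ for all $m$, with probability tending to 1.

On $E$, the $\lceil m/4\rceil$ smallest $U_i$ are at most $\min\{1/2,p^{o(1)}m/p\}$. For these,
\[
U_i/\tilde U_i=1+\lambda(\tilde U_i^{-1/2}-1)\ge1+p^{-\epsilon/8-o(1)}m^{-1/2}.
\]
The hazard rate of $\chi_1^2$ is bounded beyond the median, so $\tilde Z_i^2-Z_i^2\ge C^{-1}\log(U_i/\tilde U_i)$. Summing gives $T_m(\tilde Z)\ge T_m(Z)+p^{-\epsilon/8-o(1)}\sqrt m$ for all $m$. Together with (\ref{eq:smallgain}), this shows that $T_m(\theta+Z)\le P(m)$ for all $m\in\mathcal M$, with probability tending to 1. \qed

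\subsubsection{Proof of Proposition \ref{prop:tight}}

Suppose that the condition holds and $r>r_2(\kappa)$. By (\ref{eq:legendre}) and continuity, some $x>0$ has $c(x)>x/2$, and hence $d(x)>x/2$. Proposition \ref{prop:power}(a) applies.

Suppose that the condition fails. Then there are $x_0\in(0,1)$, $\epsilon>0$ and a subsequence along which $g(m)\ge p^\epsilon\sqrt m$ whenever $|\log_pm-x_0|\le\epsilon$. Take $r=(1-x_0)/4$ and $\kappa_0=1/2-r\in(1/4,1/2)$, so that $r=r_2(\kappa_0)$. At $\kappa=\kappa_0$, the function $c(x)-x/2$ has maximum 0, attained only at $x_0$. So for $\kappa=\kappa_0+\epsilon'$, with $\epsilon'>0$ small enough, we have $D(m)\le p^{-\epsilon'}g(m)$ for all $m$. By Proposition \ref{prop:power}(b), the probability of flagging $W_0$ tends to 0 along the subsequence. As $r>r_2(\kappa)$, the penalty is not optimal.

Finally, $P_*$ is calibrated by Lemma \ref{lem:gain}(c). Both it and the composite penalty have $g(m)\lessapprox\sqrt m$ for all $m$. \qed

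\subsubsection{Proof of Theorem \ref{thm:location}}

Let $v(m)=\min\{1,m/D(m)^2\}\in[1/p,1]$. We will show that
\begin{equation}\label{eq:three}
\delta(\hat W)\lessapprox v(\hat m),\qquad v(\hat m)\approx\min\{1,|\hat J|/|\hat J\cap J|^2\},\qquad \delta(\hat W)+1/L\gtrapprox v(\hat m).
\end{equation}
Fix $0<\epsilon<1/6$.

\textbf{1. Upper bound.} As in \cite[Proposition 4.2]{RPR}, we combine convexity with a bound on Gaussian increments. Work on $E$, and write $m=\hat m$, $\rho=\rho(\hat W)$ and $Z=Z(W_0)$. We use only that $T_m(Y(\hat W))\ge T_m(\theta+Z)$.

If $v(m)>p^{-\epsilon}$, the first two statements of (\ref{eq:three}) hold up to a factor $p^\epsilon$, since $\delta\le1$ and $|\hat J\cap J|\lessapprox1+D(m)$. Suppose then that $v(m)\le p^{-\epsilon}$, so that $D(m)\ge p^{\epsilon/2}\sqrt m$. If $\rho<1-\tau$, then Lemmata \ref{lem:gain}(a) and \ref{lem:event}(b,d) and (\ref{eq:convex}) give
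\[
T_m(Y(\hat W))\le T_m((1-\tau)\theta+Z)+p^{o(1)}\sqrt m\le T_m(\theta+Z)-p^{-o(1)}D(m)+p^{o(1)}\sqrt m,
\]
which is a contradiction. So $\rho\ge1-\tau$, and $|\hat J\cap J|\approx D(m)$ by Lemma \ref{lem:event}(d). As $2(1-\rho)\ge\delta(\hat W)$, Lemma \ref{lem:event}(c,d) and (\ref{eq:convex}) now give
\[
0\le T_m(Y(\hat W))-T_m(\theta+Z)\le p^{o(1)}\sqrt{m\delta(\hat W)}-p^{-o(1)}\delta(\hat W)D(m).
\]
Hence $\delta(\hat W)\lessapprox v(m)$.

\textbf{2. Lower bound.} We show that a window too close to $W_0$ can be improved by appending fresh noise. The next lemma gives the effect of doing so, allowing for the re-selection of the subset.

\begin{Lemma}\label{lem:extend}
There are measurable maps $w_m:\mathbb R^p\to\mathbb R^p$ and an overwhelming event $E'\subset E$ on which the following holds. Let $V\subset V'$ be windows with the same start, such that $V'\setminus V$ is disjoint from $W_0$. Let $t=1-|V|/|V'|$ and $m$ satisfy $p^{-2}\le t\le p^{-2\epsilon}v(m)$. Then $w=w_m(Y(V))$ has $\|w\|^2\ge m$ and, uniformly,
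\[
T_m(Y(V'))-T_m(Y(V))\ge\sqrt t\,\langle w,Z(V'\setminus V)\rangle-o(\sqrt{mt}).
\]
\end{Lemma}

Divide the subset sizes into the classes $\mathcal M=\{m:v_*<v(m)\le p^\epsilon v_*\}$, where $v_*=p^{-i\epsilon}$ and $1\le i\le1+1/\epsilon$. Fix a class and put $t_0=p^{-4\epsilon}v_*$. It suffices to show that
\begin{equation}\label{eq:goal}
\PP\{\hat m\in\mathcal M,\ \delta(\hat W)+1/L\le t_0\}\to0,
\end{equation}
and we may assume that $t_0L\ge1$. Fix an integer $R$. For $0\le j\le R$, put $t_j=t_0p^{j\epsilon/R}$ and $e_j=e+\lceil3t_jL\rceil$, which is at most $n$ for large $p$.

Let $(\tilde W,\tilde m)$ maximise the criterion subject to $\delta(W)\le t_0$ and $m\in\mathcal M$, with ties broken in a fixed order. By (\ref{eq:delta}), all these windows end by time $e_0$. So $(\tilde W,\tilde m)$ is a function of $\mathbf x_1,\dots,\mathbf x_{e_0}$. On the event in (\ref{eq:goal}), it is also a global maximiser.

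Let $V_j$ have the same start as $\tilde W$ and end at $e_j$. Then $\delta(V_j)\le7t_j$. For $j\ge1$, the ratio $t_j'=1-|V_{j-1}|/|V_j|$ lies between constant multiples of $t_j$. Let $\zeta_j$ be the inner product of $Z((e_{j-1},e_j])$ with the unit vector in the direction of $w_{\tilde m}(Y(V_{j-1}))$, or with a fixed unit vector if the latter is zero. This direction is determined by the data up to time $e_{j-1}$. Therefore $\zeta_1,\dots,\zeta_R$ are independent $N(0,1)$ variables.

Compare both $\tilde W$ and $V_{j-1}$ with $W_0$, using Lemma \ref{lem:event}(c) and (\ref{eq:slope}). Since $t_{j-1}\le v(\tilde m)$, we find that, on $E'$,
\[
|T_{\tilde m}(Y(V_{j-1}))-T_{\tilde m}(Y(\tilde W))|\lessapprox\sqrt{\tilde mt_{j-1}}+t_{j-1}(1+D(\tilde m))\lessapprox p^{-\epsilon/(2R)}\sqrt{\tilde mt_j'}.
\]
Lemma \ref{lem:extend} then gives
\[
T_{\tilde m}(Y(V_j))-T_{\tilde m}(Y(\tilde W))\ge(1-o(1))\sqrt{\tilde mt_j'}>0\qquad\text{whenever }\zeta_j\ge1 .
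\]
In that case $(\tilde W,\tilde m)$ is not a global maximiser. The probability in (\ref{eq:goal}) is thus at most $\PP(\zeta_1<1)^R+o(1)$, and $R$ was arbitrary. \qed

\subsubsection{Proof of Theorem \ref{thm:square}}

The function $2d(x)-x$ is continuous and concave on $[0,1]$. Its maximum is positive, as $r>r_2(\kappa)$. Let $x_+>0$ be the largest $x$ at which it is non-negative. It is positive just to the left of $x_+$, so Propositions \ref{prop:tight} and \ref{prop:power}(a) give $\hat m\gtrapprox p^{x_+}$.

Note that $2d(1)-1=2\kappa-1$. If $\kappa\ge1/2$, then $x_+=1$, so $\hat m\approx p$ and $v(\hat m)\approx p/k^2$. If $\kappa<1/2$, then $x_+<1$ and $2d(x)\le x$ on $[x_+,1]$, so $v(\hat m)\approx1$. By (\ref{eq:three}), this proves (b) and the first bound in (a). If $r\ge1-2\kappa$, then $d(x)=\kappa$ at $x=\min(1,2\kappa)$. Hence $x_+\ge\min(1,2\kappa)$, which gives the second bound.

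It remains to show that $\hat m\lessapprox|\hat J\cap J|^2$ for the composite penalty. For $m\ge p^{x_+/2}$ and large $p$, we have $P_3(m)<2m\log p$, so regime 2 is not the minimum. For these $m$, replacing $\psi$ by $\psi-1$ therefore lowers the composite penalty by at least $p^{-o(1)}\sqrt m$. The lowered penalty still has vanishing false positive probability. So, with probability tending to 1, $T_m(Z(W))\le P(m)-p^{-o(1)}\sqrt m$ for all such $m$ and all $W$. Since the maximum in (\ref{eq:fit}) is positive,
\[
P(\hat m)<T_{\hat m}(Y(\hat W))\le T_{\hat m}(Z(\hat W))+C|\hat J\cap J|\log p .
\]
Hence $|\hat J\cap J|\gtrapprox\sqrt{\hat m}$. \qed

\subsubsection{Proof of Proposition \ref{prop:constant}}

We have $1-2\kappa\ge r_2(\kappa)$, so Theorem \ref{thm:square} applies. We may therefore work on $E$ and restrict attention to a deterministic range of sizes $m=p^{2\kappa+o(1)}$. Put $a=2(1-2\kappa)\log p$, and let $m_*=4k^2/(a\psi')$ be the claimed value, which we include in the range. There $P=P_3$, and
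\[
P(m)-G(m)=(2+o(1))\sqrt{ma\psi'}=(4+o(1))\,k\sqrt{m/m_*}.
\]

We first sharpen Lemma \ref{lem:event}(b). The two integrands in (\ref{eq:layer}) agree for $u<b_{2m}$. For $u\ge b_{2m}$, we have $\bar N(u)\le2me^{-(u^2-a_{2m})/2}+k$. Lemma \ref{lem:event}(a) thus bounds the difference of the integrals by $C\sqrt{m\log p}+p^{o(1)}\sqrt k$, which is $o(\sqrt{ma\psi'})$. So, uniformly in $W$ and $m$,
\begin{equation}\label{eq:sharp}
T_m(Y(W))-P(m)=\Gamma_{\rho(W)}(m)-(4+o(1))\,k\sqrt{m/m_*}.
\end{equation}
Since $B_\rho\le k=o(m)$ and $a_{m-k}-a_m=o(1)$,
\[
\Gamma_\rho(m)=\int_{b_m}^\infty2uB_\rho(u)\,du+o(k)=2k\left\{(r\rho^2-1+2\kappa)_++o(1)\right\}\log p .
\]
Comparing the fit with $(W_0,\lfloor m_*\rfloor)$ shows that $\rho(\hat W)\to1$. For such $\rho$, we have $B_\rho(u)=(1+o(1))k$ when $u^2=(1+o(1))a$. Therefore
\[
\Gamma_\rho(m)-\Gamma_\rho(m_*)=(1+o(1))\,k\,(a_{m_*}-a_m)+o(k)=(2+o(1))\,k\log(m/m_*)+o(k),
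\]
as the hazard rate of $\chi_1^2$ tends to $1/2$. Now compare $(\hat W,\hat m)$ with $(\hat W,\lfloor m_*\rfloor)$ in (\ref{eq:sharp}). With $z=\hat m/m_*$, this gives
\[
(2+o(1))\log z-(4+o(1))\sqrt z\ge-4-o(1).
\]
The function $2\log z-4\sqrt z$ has maximum $-4$, attained only at $z=1$, and tends to $-\infty$ at $0$ and $\infty$. Hence $z\to1$. \qed

\subsubsection{Proof of Theorem \ref{thm:tradeoff}}

Note that $D(m)=\min(m,p^\kappa)$ when $r\ge1$.

\textbf{Part (a).} We claim that $g(m)\gtrapprox m^{1/\gamma}$, uniformly in $m$. Otherwise there are $\epsilon>0$, $x\in[0,1]$ and a subsequence along which some $m=p^{x+o(1)}$ has $g(m)\le p^{x/\gamma-2\epsilon}$. As $g\ge1$, the value $\kappa=x/\gamma-\epsilon$ lies in $(0,1)$. At $(\kappa,r_0)$ we have $D(m)=p^\kappa\ge p^\epsilon g(m)$. By Proposition \ref{prop:power}(a), with probability tending to 1 along the subsequence,
\[
\hat m>m/4\ge k^\gamma p^{\epsilon/2},\qquad\text{and so}\qquad v(\hat m)\gtrapprox\min\{1,k^{\gamma-2}p^{\epsilon/2}\}.
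\]
The first bound contradicts the hypothesis on $|\hat J|$. By (\ref{eq:three}) and since $\gamma<2$, the second contradicts the hypothesis on $\delta(\hat W)$. This proves the claim. The result now follows from (\ref{eq:legendre}) and Proposition \ref{prop:power}(b).

\textbf{Part (b).} Let $\gamma>1$, so that $g(m)\approx m^{1/\gamma}$. By Lemma \ref{lem:gain}(c), with probability tending to 1, $T_m(Z(W))<P_*(m)$ for all $W$ and $m$. This controls false positives. If $r>r_\gamma(\kappa)$, then by (\ref{eq:legendre}) some $x>0$ has $d(x)>x/\gamma$, and Proposition \ref{prop:power}(a) gives the power.

If $r\ge1$, then $d(x)>x/\gamma$ for all $0<x<\min(1,\gamma\kappa)$, so $\hat m\gtrapprox\min(p,k^\gamma)$. Conversely, since the maximum in (\ref{eq:fit}) is positive,
\[
\hat m^{1/\gamma}<T_{\hat m}(Y(\hat W))-T_{\hat m}(Z(\hat W))\lessapprox k .
\]

Let $\gamma=1$. False positives are controlled by \cite[Proposition 2]{FEF}. If $r>r_1(\kappa)$, then $c(0)>0$, and on $E$ there are $p^{c(0)+o(1)}$ affected components with $Y_i(W_0)^2>2\log p+1$. The penalised saving of $W_0$ is thus at least $p^{c(0)-o(1)}$. For $r\ge1$ we have $c(0)=\kappa$, and $T_m\lessapprox m$ forces $\hat m\gtrapprox k$. Unless $\hat m=1$, every selected saving is at least $2\log p$, so $\hat m\lessapprox k$ by Lemma \ref{lem:event}(a).

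In both cases, the location error follows from (\ref{eq:three}). \qed

\subsubsection{Proof of Theorem \ref{thm:root}}

In the three cases defining $\eta$, take $x=1-4r$, $x=\eta$ and $x=\kappa$ respectively. Substitution shows that $x\in(0,1)$ and $2d(x)-x=\eta$. By Proposition \ref{prop:tight}, some $m=p^{x+o(1)}$ has $g(m)\lessapprox\sqrt m$. On $E$, by (\ref{eq:compare}) and Lemma \ref{lem:gain}(b), the root criterion at $(W_0,m)$ is at least
\[
\frac{T_m-P(m)}{2\sqrt{T_m}}\gtrapprox\frac{D(m)}{\sqrt m}\approx p^{\eta/2}.
\]
At any $(W,m')$ it is at most $(T_{m'}-P(m'))_+/\sqrt{T_{m'}}\lessapprox1+D(m')/\sqrt{m'}$, by (\ref{eq:calibrated}). Hence $D(\hat m)^2/\hat m\gtrapprox p^\eta$, and (\ref{eq:three}) gives $\delta(\hat W)\lessapprox p^{-\eta}$ on $E$.

Now let $r>\beta$, so that $\eta=\kappa$. As $D(m)\le\min(m,p^\kappa)$, we obtain $\hat m=p^{\kappa+o(1)}$. For sizes $m$ of this order and $\rho\ge1-\tau$,
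\[
G(m)=(2+o(1))\,\beta m\log p,\qquad \Gamma_\rho(m)=(2+o(1))(r-\beta)\min(m,k)\log p .
\]
To see the second relation, write $u^2=2z\log p$ and fix a small $\epsilon>0$. The Lebesgue measure in the definition of $\Gamma_\rho(m)$ never exceeds $\min(m,k)$. It is 0 for $z<\beta-\epsilon$, and is $(1+o(1))\min(m,k)$ for $\beta+\epsilon<z<r-\epsilon$. The range $z>r+\epsilon$ contributes $o(\min(m,k))$ to the integral.

Both penalties have $|P(m)-G(m)|\lessapprox\sqrt m$. So $T_m-P(m)=(1+o(1))\Gamma_\rho(m)$, and the root criterion equals
\[
(1+o(1))\sqrt{2k\log p}\;\varphi(m/k),\qquad \varphi(z)=\sqrt{\beta z+(r-\beta)\min(z,1)}-\sqrt{\beta z}.
\]
The function $\varphi$ is strictly increasing on $(0,1]$ and strictly decreasing on $[1,\infty)$. Hence $\hat m/k\to1$. By Lemma \ref{lem:event}(a), in the window $\hat W$ the level $\sqrt{(r+\beta)\log p}$ is exceeded by $(1-o(1))k$ affected components and by $o(k)$ others. So $|\hat J\triangle J|=o(k)$. \qed

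\subsubsection{Proof of Proposition \ref{prop:minimax}}

Consider the windows $(0,L]$ and $(h,L+h]$, where $h=\lceil Lp^{-\eta-\epsilon}\rceil$. Their normalised indicators make an angle $\phi$ with $1-\cos\phi=h/L$. Let each component be affected independently with probability $\pi=p^{-\beta}$. Then $|J|$ is in the required range with probability tending to 1.

Join the two indicators by a great circle, with position $u$ and unit tangent $u'\perp u$. Relative to pure noise, the series $X\in\mathbb R^n$ of one component has density $1-\pi+\pi\Lambda$, where $\Lambda=\exp(\mu\langle u,X\rangle-\mu^2/2)$. Under pure noise, $\langle u',X\rangle$ is independent of $\Lambda$. So the Fisher information of all $p$ components along the circle is
\[
p\mu^2\,\EE\frac{(\pi\Lambda)^2}{1-\pi+\pi\Lambda}\le2p\mu^2\min_{0\le\lambda\le1}\EE(\pi\Lambda)^{1+\lambda}=2\mu^2\min_{0\le\lambda\le1}p^{\kappa-\lambda\beta+\lambda(1+\lambda)r}=2\mu^2p^\eta .
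\]
This fractional moment bound also appears in \cite[Lemma 3.1]{RPR}. The squared Hellinger distance between the two mixtures is at most $\phi^2\mu^2p^\eta\to0$, so no test separates them. Finally, $\delta$ is the squared sine of the angle between normalised indicators. By the triangle inequality, no window has error below $\sin^2(\phi/2)=h/(2L)$ relative to both candidates. \qed

\subsubsection{Proof of Proposition \ref{prop:any}}

We may assume that $x=\min(1,2\kappa)-\epsilon/2$ is positive. Choose $m=p^{x+o(1)}$ with $g(m)\lessapprox\sqrt m$, and consider the event that
\[
T_m(y)-T_{m'}(y)>P(m)-P(m')\qquad\text{for all }m'\le m/4 .
\]
For $r=1$ we have $d(x)>x/2$. So, by (\ref{eq:compare}), this event is overwhelming when $y=\theta+Z$, with $r=1$ and $k=\lceil p^\kappa\rceil$. Its left side is a sum of order statistics of the $y_i^2$, so the event is increasing in each $|y_i|$. Moreover, $|N(\vartheta,1)|$ is stochastically increasing in $|\vartheta|$. The event is therefore at least as likely for $y=Y(W)$, for any window $W$ in the statement. A Bonferroni correction finishes the proof. \qed

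\subsubsection{Proof of Proposition \ref{prop:multiple}}

Each admissible window meets at most one anomaly, and windows meeting different anomalies are disjoint. The maximisation therefore separates over anomalies. As $K\le n$, we may assume that the event $E$ of every anomaly holds.

Choose $\rho_0\in(0,1)$ with $\rho_0^2r_j<r_2(\kappa_j)$ for all $j$. Apply Lemma \ref{lem:gain}(a) and (\ref{eq:legendre}) at strength $\rho_0^2r_j$. They give $\Gamma_{\rho_0}(m)\le\sqrt m$ for all $m$, when $p$ is large. By Lemma \ref{lem:gain}(c) and a Bonferroni correction, we may then assume two further things. First, a flagged window meets an anomaly and has $\rho(W)>\rho_0$ relative to it. Second, $F(\rho_0\theta+Z(W))<0$ whenever $W$ meets the anomaly with vector $\theta$.

Fix an anomaly $W_0$ and put $F_0=F(Y(W_0))$. By the proof of Theorem \ref{thm:root}, $F_0\gtrapprox p^{\eta/2}$. By Lemma \ref{lem:event}(b,c), $F(\theta+Z(W))\le F_0+p^{o(1)}$. Since $F$ is convex, every flagged window $W$ meeting $W_0$ satisfies
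\[
F(Y(W))\le\frac{\rho(W)-\rho_0}{1-\rho_0}\,(1+o(1))F_0 .
\]
Suppose that two or more fitted windows $V_i$ meet $W_0$. They are disjoint, so $\sum_i\rho(V_i)^2\le1$ by Bessel's inequality, and each $\rho(V_i)$ is at most $\sqrt{1-\rho_0^2}$. In that range $(\rho-\rho_0)/(1-\rho_0)\le c_0\rho$, for a constant $c_0<1$. The total score of the $V_i$ is thus at most $(c_0^2+o(1))F_0^2$. Replacing them by $W_0$ would increase it, which is a contradiction.

As $F_0>0$, exactly one fitted window meets $W_0$, and its value of $F$ is at least $F_0$. The location bound in Theorem \ref{thm:root} used only this comparison and the event $E$. \qed

\subsection{Proofs for Lemmata}

\subsubsection{Proof of Lemma \ref{lem:gain}}

(a) Monotonicity follows from the definition, as $B_\rho$ is non-decreasing in $\rho$. With $m=p^x$, (\ref{eq:tail}) gives
\[
\Gamma_1(m)\le\int_{b_m}^\infty2u\min\{m,kq_\mu(u)\}\,du\lessapprox\min\{m,p^{c(x)}\}.
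\]
Here the range $u>C\sqrt{\log p}$ contributes at most $p^{-1}\le D(m)$.

(b) For $b_{m/2}\le u\le b_{m/4}$, we have $m/4\le A(u)\le m/2$. So $[A(u),A(u)+B_1(u)]\cap[m/4,m]$ has length at least $\min\{m/2,B_1(u)\}$. The ratio $q_\mu/q_0$ is increasing, by the monotone likelihood ratio property, and its value at $b_{p/2}$ tends to 2. Hence $B_1(u)\ge kq_\mu(u)/3\approx p^{c(x)}$ on this range. Finally, $a_{m/4}-a_{m/2}\ge1/C$, as the hazard rate of $\chi_1^2$ is bounded beyond the median.

(c) Jensen's inequality and (\ref{eq:layer}) give $\EE T_m\le G(m)+\Gamma_\rho(m)$. As $G(m)\ge m$, it follows that $\EE\sqrt{T_m}\le\sqrt{G(m)}+1/2$. The function $\sqrt{T_m}$ is 1-Lipschitz, and $3\sqrt{\log(np)}-1/2\ge\sqrt{6\log(np)}$ for large $p$. Gaussian concentration gives the bound. \qed

\subsubsection{Proof of Lemma \ref{lem:event}}

(a) Each count is a sum of independent indicators. Apply Bernstein's inequality at $u=0$ and at the levels $u$ where the mean of the count is a positive integer. Monotonicity extends the bound to all $u$. A Gaussian tail bound controls $\|y\|_\infty$. Now take a union bound over $\mathcal Y$.

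(b) By (a), $|\min\{m,N(u)\}-\min\{m,\bar N(u)\}|\lessapprox\sqrt m$, because the difference vanishes when $\bar N(u)>4m+C\log p$. Insert this in (\ref{eq:layer}), where the range $u>C\sqrt{\log p}$ contributes at most 1. Since $G(p)=p$, we obtain $T_m\ge(m/p)T_p\ge m/2$. Also $T_m\le m\|y\|_\infty^2$.

(c) We use the rotation argument of Maurey and Pisier \cite{Pisier}. Write $\rho(W)=\cos\phi$, so that $\phi\le2\sqrt{\delta(W)}$. The pair $(Z(W_0),Z(W))$ has the law of $(Z_0,Z_\phi)$, where $Z_\alpha=Z\cos\alpha+\xi\sin\alpha$ for independent standard normal vectors $Z$ and $\xi$. The derivative $Z_\alpha'$ is standard normal and independent of $Z_\alpha$. For a smooth 1-Lipschitz function $h$, Jensen's inequality gives
\[
\EE e^{\lambda\{h(Z_\phi)-h(Z_0)\}}\le\frac1\phi\int_0^\phi\EE e^{\lambda\phi\langle\nabla h(Z_\alpha),Z_\alpha'\rangle}\,d\alpha\le e^{\lambda^2\phi^2/2}.
\]
By approximation, this holds for $h(z)=\sqrt{T_m(\rho\theta+z)}$. So, on an overwhelming event, all these increments are at most $C\sqrt{\delta(W)\log p}$ in absolute value. Multiplying by $h(Z_\phi)+h(Z_0)\lessapprox\sqrt m$ gives (c).

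(d) Let $m=p^x$, and write the $m$th largest $|y_i|$ as $b=\sqrt{2(1-z)\log p}$. By (a), $z$ is bounded. By (a) and (\ref{eq:tail}),
\[
1+N^0(b)\approx p^{\max(z,0)},\qquad 1+H_m(y)\approx p^{\max(c_\rho(z),0)} .
\]
Adding these gives $x=\max\{z,c_\rho(z),0\}+o(1)$. As $c_\rho\le c$, and $c$ is continuous and non-decreasing, it follows that $c_\rho(z)\le d(x)+o(1)$. This is the first claim.

Now let $\rho\ge1-\tau$ and $d(x)\ge\epsilon$. Then $x\ge\epsilon$, so either $z=x+o(1)$ or $c_\rho(z)=x+o(1)$. In both cases $c_\rho(z)\ge d(x)-o(1)$. Hence $H_m(y)\approx\bar N^+(b)\approx D(m)$. Since $\rho\mu\ge1$, the normal density gives
\[
\bar N^+(\max(b,1))\ge\tfrac12\bar N^+(b),\qquad \bar N^-(b)\le e^{-\rho^2\mu^2/2}\bar N^+(b)=p^{-r+o(1)}\bar N^+(b).
\]
Therefore, by (a),
\[
\sum_{i\in I_m(y)\cap J}y_i\ge N^+(\max(b,1))-C\sqrt{\log p}\,\{1+N^-(b)\}\gtrapprox D(m).
\]
The matching upper bound follows from the bound on $\|y\|_\infty$. \qed

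\subsubsection{Proof of Lemma \ref{lem:extend}}

Write $y=Y(V)=\vartheta+Z$, where $\vartheta=\rho(V)\theta$, and put $\xi=Z(V'\setminus V)$. Then $Y(V')=\sqrt{1-t}\,y+\sqrt t\,\xi$.

\textbf{Case 1: $m<p^\epsilon$.} Take $w_i=2y_i\mathbb{I}\{i\in I_m(y)\}$, so that $\|w\|^2=4T_m(y)\ge m$. Summing squares over $I_m(y)$ shows that, on $E$,
\[
T_m(Y(V'))\ge(1-t)T_m(y)+\sqrt{t(1-t)}\,\langle w,\xi\rangle\ge T_m(y)+\sqrt t\,\langle w,\xi\rangle-p^{o(1)}mt .
\]
This suffices, because $mt\le p^{-\epsilon}$.

\textbf{Case 2: $m\ge p^\epsilon$.} Keeping the subset fixed now loses too much. Put $y'=\vartheta+Z(V')$, which has the same law as $y$. By (\ref{eq:slope}),
\[
|T_m(Y(V'))-T_m(y')|\lessapprox t(1+D(m))\le2p^{-\epsilon}\sqrt{mt},
\]
so it is enough to treat $T_m(y')$. With $h_b(z)=(z^2-b^2)_+$, we have
\begin{equation}\label{eq:variational}
T_m(y)=\min_{b\ge0}\Big[mb^2+\sum_ih_b(y_i)\Big],
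\end{equation}
and the minimum is attained at the $m$th largest $|y_i|$.

Let $E_i=\{Z_i^2+\xi_i^2\le C\log p\}$. The intersection of these events over all $i$, $V$ and $V'$ is overwhelming. On $E_i$, we have $|y_i'-y_i|\le u:=2\sqrt{Ct\log p}$. Let $b$ and $b'$ be non-negative multiples of $p^{-5}$, of size $O(\sqrt{\log p})$, with $|b-b'|\le2u$. Define
\[
R_i=\left[h_{b'}(y_i')-h_{b'}(y_i)-2\sqrt t\,y_i\xi_i\,\mathbb{I}\{|y_i|>b\}\right]\mathbb{I}(E_i).
\]
These variables are independent and have mean zero. Indeed, the law of $(Z_i,\xi_i)$ restricted to $E_i$ is invariant under rotations, so the first two terms have equal means. It is also invariant under $\xi_i\mapsto-\xi_i$, so the third term has mean zero.

If $|y_i|<b-3u$, then $R_i=0$. If $|y_i|>b+3u$, then on $E_i$
\[
R_i=(y_i'-y_i)^2-2(1-\sqrt{1-t})\,y_iZ_i=O(t\log p).
\]
In the remaining range, $R_i=O(\sqrt t\log p)$. At the levels considered, the hazard rate of each $|y_i|$ is $O(\sqrt{\log p})$, and $u\sqrt{\log p}\to0$. Writing $\bar N$ for the expected count of $y$, we deduce that
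\[
\sum_i\EE R_i^2\lessapprox t^2\bar N(b)+t\{\bar N(b-3u)-\bar N(b+3u)\}\lessapprox t^{3/2}\bar N(b).
\]
By Bernstein's inequality and a union bound, there is an overwhelming event on which, for all $V$, $V'$, $b$ and $b'$,
\begin{equation}\label{eq:remainder}
\Big|\sum_iR_i\Big|\lessapprox t^{3/4}\bar N(b)^{1/2}+t^{1/2}.
\end{equation}
Let $E'$ be its intersection with $E$ and with all the $E_i$.

Now let $b$ be the largest multiple of $p^{-5}$ strictly below the $m$th largest $|y_i|$, and define $b'$ likewise from $y'$. Then $|b-b'|\le u+p^{-5}\le2u$. As $N(b+p^{-5})<m$, Lemma \ref{lem:event}(a) and the hazard rate bound give $\bar N(b)\lessapprox m$. Take $w_i=2y_i\mathbb{I}\{|y_i|>b\}$. This depends only on $y$ and $m$, and $\|w\|^2\ge4T_m(y)\ge m$.

Evaluate the bracket in (\ref{eq:variational}) at $b'$ for both vectors. For $y$, it is at least $T_m(y)$. For $y'$, it is at most $T_m(y')+p^{-3}$, since its derivative in the threshold is $O(p\sqrt{\log p})$. Therefore
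\[
T_m(y')-T_m(y)\ge\sum_i\{h_{b'}(y_i')-h_{b'}(y_i)\}-p^{-3}=\sqrt t\,\langle w,\xi\rangle+\sum_iR_i-p^{-3}.
\]
By (\ref{eq:remainder}), and since $t\ge p^{-2}$, the last two terms have size at most $p^{o(1)}\sqrt{mt}\,(t^{1/4}+m^{-1/2})$. This is $o(\sqrt{mt})$, as $t\le p^{-2\epsilon}$ and $m\ge p^\epsilon$. \qed

\end{document}
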